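# The Worst-case Complexity of Polyak Minorant and Bundle-level Methods with Full Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three decades, the level method has been reported to need about $d\log(1/\varepsilon)$ oracle calls in dimension $d$, although its proven bound is $O(\varepsilon^{-2})$. We show that this empirical law fails in the worst case. With every cut retained, the level method, the Polyak minorant method and the accelerated Polyak minorant method need $\Omega(\varepsilon^{-2})$ iterations already in dimension $O(\log^3(1/\varepsilon))$. The accelerated prox-level method needs $\Omega(\varepsilon^{-2+\gamma})$ iterations in dimension $O_\gamma(\log(1/\varepsilon))$, for every $\gamma>0$. In fixed dimension, the answer depends on the level rule. The classical rule needs $\Omega(\varepsilon^{-1/2})$ iterations in the plane. With a constant level and no momentum, however, full memory gives a complexity polylogarithmic in $1/\varepsilon$, uniformly over Lipschitz convex functions. For the Polyak minorant method, the power of the logarithm must be at least $d-1$.

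## 1 Introduction

Consider the convex program
$$
f^*=\min_{x\in\mathcal X} f(x), \tag{1}
$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f$ is accessed through its values and subgradients. A problem with constraints $g_i(x)\le 0$ and known optimal value takes this form after $f$ is replaced by $\max\{f-f^*,g_1,\dots,g_m\}$. Let $G$ bound the subgradients, let $D$ be the diameter of $\mathcal X$, and put $\kappa=GD/\varepsilon$.

Bundle-level methods solve (1) by projecting onto a sublevel set of a cutting-plane model. Lemaréchal, Nemirovskii and Nesterov [14] introduced the level method and proved an $O(\kappa^2)$ bound. Ben-Tal and Nemirovski [3] developed a version with a fixed proximal center, and Lan [13] added momentum to obtain uniformly optimal methods. For known $f^*$, Devanathan and Boyd [8] proposed the Polyak minorant method (PMM). Deng, Lan and Lin [7] accelerated it. Under $\rho$-Hölder smoothness, they proved $O(\varepsilon^{-2/(1+3\rho)})$ for their method, APMM, and $O(\varepsilon^{-2/(1+\rho)})$ for PMM.

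The bounds in [7] are the same whether one cut or all cuts are stored. Yet both methods improve with the bundle size in the experiments of that paper. The recent parameter-free bounds of Jiang, Tang and Zhang [10] are also independent of the bundle size. Lin and Zhang [15, 16] do obtain a benefit from memory, but they assume quadratic growth and boundedly many smooth pieces.

Practice suggests that much more should be true. An empirical rule going back to [14], and repeated in [4], says that the level method gains a fixed number of digits every $O(d)$ iterations. This would match the center-of-gravity method while using only linear and quadratic programs. Information-based lower bounds [18] cannot exclude it, because they give $\Omega(\kappa^2)$ only when $d=\Omega(\kappa^2)$. Kelley's method [11] has an exponential example [19, Section 3.3], but that example exploits the very instability that projection was introduced to remove. To our knowledge, neither a proof of the rule nor a counterexample was available.

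### 1.1 Contributions

First, we disprove the rule and every relaxation of it to a bound $\mathrm{poly}(d,\log\kappa)$. The dimension-free bound $O(\kappa^2)$ is attained, up to a constant, in dimension $O(\log^3\kappa)$. The same construction shows that the Hölder rate of PMM in [7] is tight for every $\rho$. Thus unlimited memory cannot replace momentum.

Second, we prove an almost equally strong bound for methods with a fixed center. It covers the accelerated prox-level (APL) procedure on which the root-finding methods of [7] are built.

Third, we show that in fixed dimension memory does give a superpolynomial speedup, provided the level is held constant. No smoothness or growth assumption is needed. A planar example shows that the proviso cannot be dropped.

**Table 1.** Worst-case iteration counts with full memory. The methods are defined in Section 1.2.

| Method | Dimension | Iterations | Theorem |
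|---|---|---|---|
| LM, PMM, APMM | $O(\log^3\kappa)$ | $\Omega(\kappa^2)$ | 2.1 |
| LM, PMM on Hölder smooth functions | $O(\log^3(1/\varepsilon))$ | $\Omega(\varepsilon^{-2/(1+\rho)})$ | 2.1 |
| One phase of PL or APL | $O_\gamma(\log\kappa)$ | $\Omega(\kappa^{2-\gamma})$ | 3.1 |
| LM | $2$ | $\Omega(\kappa^{1/2})$ | 4.1 |
| One phase of PL | fixed $d$ | $O(\log^d\kappa)$ | 4.2 |
| PMM | fixed $d$ | $O(\log^{p_d}\kappa)$ and $\Omega(\log^{d-1}\kappa)$ | 4.2, 4.4 |

### 1.2 Preliminaries

Norms are Euclidean, and $\ell_f(x,z)=f(z)+\langle f'(z),x-z\rangle$. The letters $c,C$ denote positive absolute constants. All the methods above fit the following scheme.

**Algorithm 1 (Bundle-level scheme with full memory).** Given $x^0\in\mathcal X$ and weights $\alpha_k\in(0,1]$, set $y^0=x^0$. For $k=1,2,\dots$:

1. Query the oracle at $z^k=(1-\alpha_k)y^{k-1}+\alpha_kx^{k-1}$.
2. Choose a level $\eta_k$. Let $x^k$ be the projection of the center onto
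$$\{x\in\mathcal X:\ \ell_f(x,z^j)\le\eta_k,\ j=1,\dots,k\}.$$
3. Let $y^k$ be whichever of $y^{k-1}$ and $(1-\alpha_k)y^{k-1}+\alpha_kx^k$ has the smaller value of $f$.

The center is either *moving*, equal to $x^{k-1}$, or *fixed*, equal to $x^0$. The classical level rule, with parameter $\lambda\in(0,1)$, is
$$
\eta_k=(1-\lambda)\underline f_k+\lambda f(y^{k-1}),\qquad \underline f_k=\min_{x\in\mathcal X}\max_{j\le k}\ell_f(x,z^j). \tag{2}
$$
We consider the following versions.

- The level method (LM) has a moving center, $\alpha_k=1$ and rule (2).
- PMM and APMM have a moving center and $\eta_k=f^*$, with $\alpha_k=1$ and $\alpha_k=2/(k+1)$, respectively. For this rule we put $\lambda=0$.
- A phase of the prox-level method (PL) or of APL has a fixed center and the frozen level $\eta_k=\eta_1$ given by (2). The weights are $1$ and $2/(k+1)$, respectively.

A *version* of Algorithm 1 means any prescribed sequence of weights together with any of these three level rules. It *stalls for $K$ iterations* if $y^K=x^0$. In all our hard instances, $f$ is differentiable at the query points, so the oracle has no ties to break.

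### 1.3 Paper Structure

Sections 2 and 3 give the lower bounds for moving and fixed centers. Section 4 treats fixed dimension. Proofs appear in the appendices.

## 2 Methods with a Moving Center

Our main lower bound is the following.

**Theorem 2.1.** *Fix $K\ge2$ and a version of Algorithm 1 with a moving center. There is an instance of (1), with $f$ polyhedral, $\mathcal X$ compact and $d\le C\log^3K$, on which the method stalls for $K$ iterations and*
$$
f(y^K)-f^*\ge \frac{GD}{60\sqrt K}.
$$
*If $\alpha_k\equiv1$, then $f$ can instead be chosen differentiable, with $\|\nabla f(x)-\nabla f(x')\|\le M\|x-x'\|^\rho$ and*
$$
f(y^K)-f^*\ge c(1-\lambda)\frac{MD^{1+\rho}}{K^{(1+\rho)/2}}
$$
*simultaneously for all $\rho\in[0,1]$.*

**Remark 2.1.** The center-of-gravity method halves the gap on these instances in $O(\log^4K)$ oracle calls. The first bound also holds for the restarted APMM of [7], because no restart occurs before the value improves. The domain is a ball times an interval. Replacing the ball by its circumscribed cube makes the domain polyhedral and increases $D$ by at most a factor $\sqrt d$.

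Most of our instances come from the following object. A *chain of length $K$* in $\mathbb R^n$ consists of points $x_0,\dots,x_K$ and affine functions $\ell_1,\dots,\ell_K$ such that, for each $k$:

- **(C1)** $\ell_k(x_{k-1})>\ell_j(x_{k-1})$ for all $j\ne k$.
- **(C2)** $x_k$ is the projection onto $P_k=\{x:\ell_j(x)\le0,\ j\le k\}$ of $x_{k-1}$ (a *moving chain*) or of $x_0$ (a *fixed chain*).

One extra coordinate makes the level rule and the momentum irrelevant.

**Proposition 2.2.** *Suppose a chain satisfies, for all $k$,*
$$
\|\nabla\ell_k\|\le G_0,\qquad \|x_k-x_0\|\le R,\qquad \ell_k(x_{k-1})\ge2,\qquad \ell_k(x_0)\ge1 .
$$
*For every version of Algorithm 1 with the corresponding center, there is an instance in $\mathbb R^{n+1}$, with $f$ polyhedral, on which the method stalls for $K$ iterations and $GD\le10\,G_0R\,(f(x^0)-f^*)$.*

**Idea of the construction.** The classical hard instance has orthogonal steps and keeps every cut active, which requires dimension $K$. We design a trajectory on which only the last two cuts of the chain are active. All other inequalities hold with constant slack, so they survive an approximation of the Gram matrix by one of rank $O(\log^3K)$. This compression is in the spirit of approximate-rank bounds for the triangular all-ones matrix [1].

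## 3 Methods with a Fixed Center

With a fixed center, the active cuts must account for the entire displacement $x^k-x^0$. We therefore use a different construction, in which each round replays the previous chain $B$ times. Recursive replay goes back to Klee and Minty [12], and De Loera, Haddock and Rademacher [6] used it for Wolfe's minimum-norm-point method. Here each round must also increase the ratio of $GD$ to the gap by only $O(\sqrt B)$.

**Theorem 3.1.** *Fix integers $B\ge2$, $r\ge1$ and a version of Algorithm 1 with a fixed center. There is an instance in dimension $r(B+1)+2$, with $f$ polyhedral, on which the method stalls for $B^r$ iterations and*
$$
\frac{GD}{f(x^0)-f^*}\le20\,(100B)^{r/2}.
$$

Given $\gamma>0$, choose $B$ with $2\log B/\log(100B)\ge2-\gamma$. Letting $r$ grow gives $\Omega_\gamma(\kappa^{2-\gamma})$ iterations in dimension $O_\gamma(\log\kappa)$.

**Remark 3.1.** The first linearization of this instance already gives the lower bound $f^*$. Hence neither stopping test of the gap reduction procedure in [7, Section 4] is met during these iterations, even when that procedure keeps all its cuts.

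## 4 Full Memory in Fixed Dimension

### 4.1 The classical level rule

Under rule (2), a tiny improvement in the objective causes a tiny change of level. This feedback can sustain a long sequence of short steps.

**Theorem 4.1.** *For every $\lambda\in(0,1)$ and $K\ge2$, there is an instance on a rectangle in $\mathbb R^2$ for which LM satisfies*
$$
f(y^K)-f^*\ge\frac{\lambda^2(1-\lambda)^2}{120}\,\frac{GD}{K^2}.
$$
*The objective is the maximum of an affine function and a convex quadratic.*

### 4.2 A constant level

Holding the level constant rules out every such example.

**Theorem 4.2.** *Run Algorithm 1 on a convex function in $\mathbb R^d$ with $\alpha_k=1$ and any constant level $\eta$. Suppose that $x^0,\dots,x^K$ exist and lie in a set of diameter $D$. Suppose also that $\|f'(x^k)\|\le G$ and $f(x^k)\ge\eta+\varepsilon$ for all $k<K$. Then*
$$
K\le C_d\log^{d}(2+\kappa)\quad\text{for a fixed center},\qquad
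K\le C_d\log^{p_d}(2+\kappa)\quad\text{for a moving center},
$$
*where $C_d$ and $p_d$ depend only on $d$.*

The proof shows that, from any starting time, only $O_d(\log\kappa)$ cuts can carry a dominant multiplier in a step directed away from the starting point. A long run then contains nested time intervals that avoid these cuts. This forces some projection to need more than $d$ multipliers, contradicting Carathéodory's theorem.

**Corollary 4.3.** *PMM with full memory finds an $\varepsilon$-optimal point in $O_d(\log^{p_d}(2+\kappa))$ iterations. The domain may be unbounded, with $D=2\|x^0-x^*\|$ for a minimizer $x^*$.*

Indeed, its projections never increase the distance to $x^*$.

**Remark 4.1.** On a compact domain, an unknown $f^*$ costs at most one more logarithm. Given bounds $l\le f^*\le u$, start a new bundle at level $\eta=(l+u)/2$. Stop when the level set is empty or a value below $\eta+(u-l)/4$ is found. Either event shrinks the gap to at most $3/4$ of its size, and Theorem 4.2 bounds each phase.

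The power of the logarithm has to grow with the dimension.

**Theorem 4.4.** *Fix integers $d,B\ge2$ and a version of Algorithm 1 with a moving center. There is an instance in $\mathbb R^d$, with $f$ polyhedral, on which the method stalls for $B^{d-1}$ iterations and $GD\le C^{dB}(f(x^0)-f^*)$.*

For fixed $d$, this gives $\Omega_d(\log^{d-1}\kappa)$ iterations. In particular, PMM has no uniform linear rate in $\mathbb R^3$. For $B=2$, it shows that $O(d)$ digits of accuracy can require $2^{d-1}$ iterations.

## 5 Conclusions

In the worst case, full memory leaves the nonsmooth complexity of bundle-level methods essentially unchanged once the dimension is polylogarithmic in $1/\varepsilon$. In fixed dimension, with a constant level and no momentum, it makes the complexity polylogarithmic.

Some questions remain open. Our exponent $p_d$ is far larger than the lower bound $d-1$, and Theorem 4.2 does not cover momentum. The examples are also carefully tuned, so they leave room for an average-case or smoothed version of the empirical law.

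## Appendix A. Missing Proofs in Section 2

### A.1 Proof of Proposition 2.2

Translate so that $x_0=0$. Put $\theta=1-\lambda$ and $\zeta=\frac12\min_{k\le K}\alpha_k$. On
$$\mathcal X=\{(x,t):\|x\|\le2R/\theta,\ 0\le t\le R/\theta\}$$
define $f=\max_{0\le k\le K}L_k$, where
$$
L_0(x,t)=1-t/R,\qquad L_k(x,t)=\ell_k(x)-\big(\ell_k(0)-1+\zeta\big)L_0(x,t).
$$
Start at the origin, where $L_0=1$ and every other piece equals $1-\zeta$. Since $\ell_k(x_K)\le0$, we have $1\le\ell_k(0)\le G_0R$. Thus we may take $G=2G_0$, and $D\le5R/\theta$.

**The optimal value.** For $k\ge1$, the linear part of $L_k$ is at most $-(1-\zeta)$ at $(x_K,R)$ and at most $-1$ at $(x_K,0)$. Hence at $x^*=(2x_K,R)/\theta$,
$$
L_k(x^*)\le(1-\zeta)(1-1/\theta)-1/\theta\le L_0(x^*)-1 . \tag{3}
$$
The point $x^*$ minimizes $L_0$ on $\mathcal X$. Therefore $f^*=1-1/\theta$, and the initial gap is $1/\theta$, as required.

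The first cut is $L_0$, so $\underline f_k=f^*$ throughout. As long as $y^{k-1}=0$, all three level rules give $\eta_k=0$.

**The trajectory.** We show by induction that $x^k=(x_{k-1},R)$ and $y^k=0$ for $1\le k\le K$. The first projection gives $x^1=(0,R)$.

For $\alpha\in[2\zeta,1]$, the pieces at the point $\alpha(x_{k-1},R)$ have values
$$
L_0=1-\alpha,\qquad L_j=(1-\alpha)(1-\zeta)+\alpha\ell_j(x_{k-1})\quad(j\ge1).
$$
By (C1), $L_k$ is the unique largest piece, and its value is at least $1+\alpha-\zeta>1$. So $y^k=0$, and the next query returns $L_k$.

The set $\{L_0\le0,\dots,L_k\le0\}\cap\mathcal X$ is contained in $P_k\times[R,\infty)$ and contains $(x_k,R)$. By (C2), that point is the projection of the center onto the larger set, and therefore onto the smaller one. ∎

### A.2 Proof of Theorem 2.1

**Step 1: a Gram matrix of low rank.** On $[0,\pi]$ put
$$
w(\omega)=\tfrac1\pi\big(1-\tfrac23\cos\omega+\tfrac13\cos2\omega\big)\in[0,\tfrac2\pi],\qquad E_t(\omega)=\sum_{i=0}^t\cos i\omega .
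$$
The integrals $\bar S_t=\int_0^\pi E_tw$ are $\bar S_0=1$, $\bar S_1=2/3$, and $\bar S_t=5/6$ for $t\ge2$. For $t\le K$,
$$|E_t(\omega)|\le h(\omega):=\min\{K+1,\pi/\omega\},\qquad Z:=\int_0^\pi h=\pi\big(1+\ln(K+1)\big).$$

Draw $\omega_1,\dots,\omega_N$ independently with density $h/Z$, and set $m_s=Zw(\omega_s)/(Nh(\omega_s))$. Then $S_t=\sum_sm_sE_t(\omega_s)$ is an average of $N$ independent variables with mean $\bar S_t$ and absolute value at most $2Z/\pi$. By Hoeffding's inequality [9] and a union bound, some sample of size $N=O(\log^3K)$ satisfies
$$
|S_t-\bar S_t|\le10^{-3},\qquad 0\le t\le K. \tag{4}
$$
Fix this sample and define
$$a_k=(\sqrt{m_s}\cos k\omega_s,\ \sqrt{m_s}\sin k\omega_s)_{s\le N}\in\mathbb R^{2N}.$$
Then $\langle a_j,a_k\rangle=r_{|j-k|}$, where $r_0+\dots+r_t=S_t$.

**Step 2: the chain.** Let $\beta=-r_1/r_0$, so that $|\beta-1/3|\le0.002$. Define
$$
x_0=0,\qquad x_1=a_1,\qquad x_k=x_{k-1}+a_k+\beta a_{k-1}\ \ (k\ge2),\qquad \ell_k(x)=\langle a_k,x_k-x\rangle .
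$$
Summing inner products gives
$$
\begin{aligned}
\ell_k(x_{k+t})&=S_0-S_t-\beta S_{t-1} &&(t\ge1),\\
\ell_k(x_{k-t})&=S_{t-1}+\beta(S_t-S_0) &&(1\le t<k),\\
\ell_k(x_0)&=S_{k-1}+\beta(S_{k-1}-S_0).
\end{aligned}
$$
By (4), these values lie within $0.01$ of the following entries. The column index is $t$ in the first two rows and $k$ in the third.

| | index $1$ | index $2$ | index $\ge3$ |
|---|---|---|---|
| $\ell_k(x_{k+t})$ | $0$ | $-1/18$ | $-1/9$ |
| $\ell_k(x_{k-t})$, $t<k$ | $8/9$ | $11/18$ | $7/9$ |
| $\ell_k(x_0)$ | $1$ | $5/9$ | $7/9$ |

The entry $0$ is exact, by the choice of $\beta$. Thus $x_k\in P_k$, and both $\ell_k$ and $\ell_{k-1}$ vanish at $x_k$. For $k\ge2$, the identity
$$x_{k-1}-x_k=\nabla\ell_k+\beta\nabla\ell_{k-1}$$
is the KKT condition for (C2). For $k=1$ the same holds without the last term. The table gives (C1) with margin at least $1/9-0.02$.

The point $x_k$ is a combination of $a_1,\dots,a_k$ with coefficients in $[1,1.34]$. For $j\le k$ we have $\langle a_j,x_k\rangle=\ell_j(x_0)-\ell_j(x_k)\le1.14$. Hence $\|x_k\|^2\le2k$.

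Multiply all $\ell_k$ by $3$. Proposition 2.2 applies with $G_0=4$ and $R=\sqrt{2K}$, and proves the first claim.

**Step 3: smoothing.** Let $\alpha_k\equiv1$, so that $\zeta=1/2$. At each of $x^0,\dots,x^K$, and at $x^*$ by (3), the largest piece exceeds all others by at least $1/4$.

Write $g_j=\nabla L_j$, so that $\|g_j\|\le8$. Put $\mu=1/512$ and take the Moreau envelope
$$
\tilde f(z)=\min_u\Big\{\max_j\big(L_j(u)+\tfrac\mu2\|g_j\|^2\big)+\tfrac1{2\mu}\|u-z\|^2\Big\}.
$$
Let $z$ be one of the listed points, with largest piece $L_k$. At $u=z-\mu g_k$, the $k$th shifted piece exceeds the $j$th by
$$L_k(z)-L_j(z)-\tfrac\mu2\|g_k-g_j\|^2\ge0.$$
So $u$ is the minimizer, $\tilde f(z)=L_k(z)$ and $\nabla\tilde f(z)=g_k$. The trajectory and the optimal value are therefore unchanged.

Finally,
$$\|\nabla\tilde f(z)-\nabla\tilde f(z')\|\le\min\{16,\,512\|z-z'\|\}\le512\|z-z'\|^\rho.$$
The gap is $1/\theta$ and $D\le5\sqrt{2K}/\theta$, which proves the second claim with $M=512$. ∎

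## Appendix B. Missing Proofs in Section 3

### B.1 Proof of Theorem 3.1

Call a fixed chain with $x_0=0$ and $\ell_j(x)=c_j-\langle a_j,x\rangle$ *$\delta$-admissible* if, for all $j,k$,
$$
\|a_j\|\le1,\qquad\|x_k\|\le1,\qquad\ell_j(x_{j-1})\ge\delta,\qquad\ell_j(x_k)\le\ell_j(0).
$$
These conditions imply $\delta\le c_j\le1$. The chain $\ell_1(x)=1-x$ in $\mathbb R$ is $1$-admissible.

From a $\delta$-admissible chain of length $K$, we build a $\delta/(10\sqrt B)$-admissible chain of length at least $BK$, using $B+1$ more coordinates.

**The functions.** Use variables $(x,w_0,\dots,w_B)$ with the Euclidean structure
$$\|x\|^2+4Bw_0^2+4\sum_{t=1}^Bw_t^2.$$
For $1\le t\le B$ put
$$
\tau_t(w)=1-w_t-\tfrac12(w_0-w_{t-1}),\qquad \ell_{t,j}=c_j\tau_t(w)-\langle a_j,x\rangle,\qquad q_t=\tfrac\delta2\tau_t(w).
$$
The new chain starts with $q_0=2(1-w_0)$. It continues with the blocks $\ell_{t,1},\dots,\ell_{t,K},q_t$ for $t=1,\dots,B$.

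**The points.** For $0\le k\le K$ let $\tau=4/(4+\|x_k\|^2)\in[4/5,1]$. Define the point $(t,k)$ by
$$
x=\tau x_k,\qquad w_0=\dots=w_{t-1}=1,\qquad w_t=1-\tau,\qquad w_s=0\ \ (s>t).
$$
The chain starts at the origin. The point following $\ell_{t,k}$ is $(t,k)$, and the point following $q_t$ is $(t+1,0)$. Here $(B+1,0)$ has $x=0$ and all $w_s=1$. At $(t,k)$,
$$
\tau_s=0\ \ (s<t),\qquad\tau_t=\tau,\qquad\tau_s\le3/5\ \ (s>t). \tag{5}
$$

**Verification of (C1).** At the origin, $q_0=2$ and all other functions are at most $1$.

At $(t,k)$ we have $q_0=0$ and $\ell_{t,j}=\tau\ell_j(x_k)$. By (5), $\ell_{s,j}<\ell_{t,j}$ and $q_s<q_t=\tau\delta/2$ for $s\ne t$. So the unique largest function is $\ell_{t,k+1}$ if $k<K$, and $q_t$ if $k=K$. Its value is at least $2\delta/5$.

**Verification of (C2).** Admissibility gives $\langle a_j,x_k\rangle\ge0$. Together with (5), this shows that $(t,k)$ satisfies all cuts introduced so far.

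The KKT conditions of the old chain give $x_k=\sum_{j\le k}\mu_ja_j$, with $\mu_j\ge0$ and $\sum_j\mu_jc_j=\|x_k\|^2$. The current cuts therefore imply
$$
\|x_k\|^2\tau_t(w)-\langle x_k,x\rangle\le0,\qquad\tau_s(w)\le0\ \ (1\le s<t),\qquad1-w_0\le0.
$$
The first constraint is vacuous when $k=0$. All the constraints are tight at $(t,k)$.

Put $\nu_t=\tau\|x_k\|^2=4(1-\tau)$. Assign to the constraints the respective multipliers
$$
\tau,\qquad\nu_s=4+\tfrac12\nu_{s+1}\le8,\qquad\nu_0=4B-\tfrac12\sum_{s=2}^t\nu_s\ge0 .
$$
These satisfy the stationarity equations for minimizing half the squared norm. Hence $(t,k)$ is the minimum-norm point of the relaxation, and so also of the true feasible set.

**Normalization.** By (5) and $\langle a_j,x_k\rangle\ge0$, no function is larger at a point of the chain than at the origin. The points have squared norm at most $8B$, and the gradients have squared norm at most $2$. Rescaling gives an admissible chain with parameter
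$$\frac{2\delta/5}{\sqrt{16B}}=\frac{\delta}{10\sqrt B}.$$

After $r$ rounds, the length is at least $B^r$, the dimension is $r(B+1)+1$, and $\delta=(100B)^{-r/2}$. Multiply the functions by $2/\delta$ and apply Proposition 2.2 with $G_0=2/\delta$ and $R=1$. ∎

## Appendix C. Missing Proofs in Section 4

### C.1 Proof of Theorem 4.1

Let $A=\big(2K/(\lambda(1-\lambda))\big)^2$. Set $u_K=u_{K-1}=1$ and
$$
u_{k-2}=u_{k-1}+\lambda^{-1}\sqrt{(u_k-\lambda u_{k-1})/A},\qquad k=K,\dots,2.
$$
Backward induction gives $0\le u_{k-1}-u_k\le(1-\lambda)/K$, with all $u_k\in[1,2]$. Indeed, these bounds imply $0<u_k-\lambda u_{k-1}\le2$, which bounds the next increment.

For $k\ge1$ put
$$
w_k=u_0-\lambda u_{k-1},\qquad p_k=w_k^2-w_1^2+(u_1-u_k)/A .
$$
Both sequences are nondecreasing, $w_1>0$, and
$$A(w_k-w_{k-1})^2=u_k-\lambda u_{k-1}\qquad(k\ge2).$$
On $\mathcal X=[0,u_0]\times[0,5]$ define
$$
f(w,p)=\max\{u_0-w,\ h(w,p)\},\qquad h(w,p)=u_1+A(w^2-w_1^2-p).
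$$
Then $f^*=f(u_0,5)=0$, $G\le5A$ and $D\le6$.

At $x^0=(0,0)$ only the affine piece is active. So $f(x^0)=u_0$, and $\underline f_k=0$ for all $k$. At $(w_k,p_k)$ only $h$ is active, with value $u_k>\lambda u_{k-1}$.

We show by induction that $x^k=(w_k,p_k)$. The level at iteration $k$ is $\lambda u_{k-1}$, so the first cut reads $w\ge w_k$. This gives $x^1=(w_1,0)$.

For $1\le i<k$, the linearization of $h$ at $x^i$ has value $u_k-A(w_k-w_i)^2$ at $(w_k,p_k)$. This is at most the level, with equality for $i=k-1$. So the point is feasible, and the first and latest cuts are active.

Their inward normals are $(1,0)$ and $(-2w_{k-1},1)$. The cone they generate contains the nonnegative quadrant, and hence the step from $x^{k-1}$ to $(w_k,p_k)$. This is the KKT condition for the projection.

Thus $f(y^K)-f^*=1$, while $GD\le30A$. ∎

### C.2 Proof of Theorem 4.2

Assume $K\ge1$. Write
$$x_k=x^k,\qquad s_k=x_k-x_{k-1},\qquad \ell_k=\ell_f(\cdot,x_{k-1})-\eta,\qquad v_i=f(x_i)-\eta.$$
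Convexity and full memory give
$$
\ell_{i+1}(x_i)=v_i,\qquad\ell_j(x_i)\le v_i\ \text{ for all }j,\qquad\ell_j(x_i)\le0\ \text{ for }j\le i. \tag{6}
$$
In particular, the iterates are distinct, and $\varepsilon\le v_i\le G\|s_{i+1}\|\le GD$ for $i<K$. So $\kappa\ge1$. Put $\Lambda=\log(2+\kappa)$.

For $T\ge1$, call an index $j>a$ *$T$-tame for $a$* if $\ell_j(x_i)\ge-Tv_i$ whenever $a\le i<j$.

**Proposition C.1.** *For each $a$, at most $C(d,T)\Lambda$ indices are $T$-tame for $a$.*

*Proof.* Define vectors in $\mathbb R^{d+1}$ by
$$
u_j=\frac{\varepsilon}{v_{j-1}}\Big(1,\frac{x_{j-1}-x_0}{D}\Big),\qquad b_j=\frac1\varepsilon\big(\ell_j(x_0),\,D\nabla\ell_j\big).
$$
Then $\|u_j\|\le\sqrt2$ and $\langle b_j,u_i\rangle=\ell_j(x_{i-1})/v_{i-1}$. Since $\ell_j$ vanishes somewhere on $[x_{j-1},x_j]$, every coordinate of $b_j$ is at most $\kappa$ in absolute value. For tame indices $i,j$,
$$
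\langle b_j,u_j\rangle=1,\qquad\langle b_j,u_i\rangle\le0\ \ (i>j),\qquad|\langle b_j,u_i\rangle|\le T\ \ (i<j).
$$

We use determinant-doubling exchanges, as in the construction of barycentric spanners [2]. Start with the coordinate basis scaled by $1/\kappa$, and scan the tame indices in increasing order. If $u_j$ has a coefficient of absolute value greater than $2$ in the current basis, exchange the corresponding basis vector for $u_j$. Each exchange more than doubles the absolute determinant. By Hadamard's inequality, there are at most $(d+1)\log_2(\sqrt2\kappa)$ exchanges.

Consider a stretch of the scan with no exchange. Its vectors $u_j$ have coefficients in $[-2,2]$, and each of its $b_j$ is bounded by $T$ in absolute value on every basis vector. For $j<i$ in the stretch, $\langle b_j,u_j-u_i\rangle\ge1$. The coefficient vectors are therefore $1/(T(d+1))$-separated in the maximum norm. So the stretch has at most $(4T(d+1)+1)^{d+1}$ indices. ∎

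**Multipliers.** Replacing $\mathcal X$ by the polytope $Q=\mathrm{conv}\{x_0,\dots,x_K\}$ changes none of the projections. Let $c_k$ be the center at iteration $k$. The KKT conditions and the conic Carathéodory theorem give
$$
c_k-x_k\in\sum_{j\in J_k}\mu_j\nabla\ell_j+N_Q(x_k),
$$
where $J_k\subseteq\{1,\dots,k\}$, $|J_k|\le d$, and $\mu_j>0$ and $\ell_j(x_k)=0$ for $j\in J_k$. Put $A_k(x)=\langle c_k-x_k,x-x_k\rangle$. By (6), old cuts can be dropped from the resulting inequality:
$$
A_k(x_i)\le\sum_{j\in J_k,\ j>a}\mu_j\ell_j(x_i)\qquad\text{for all }i\ge a. \tag{7}
$$

Suppose $a<k$ and $A_k(x_a)>0$. Then $J_k$ has an element larger than $a$. Let $j$ be such an element with the largest multiplier. From (6) and (7),
$$
A_k(x_a)\le d\mu_jv_a,\qquad \mu_j\ell_j(x_i)\ge A_k(x_i)-d\mu_jv_i\quad(a\le i<k). \tag{8}
$$

**Fixed center.** The distances $\|x_k-x_0\|$ are nondecreasing. So for $i<k$,
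$$
2A_k(x_i)=\|x_k-x_0\|^2-\|x_i-x_0\|^2+\|x_i-x_k\|^2>0 .
$$
By (8), for every $a<k$ the set $J_k$ contains an index that is $d$-tame for $a$.

Let $N$ be the bound of Proposition C.1 with $T=d$, and suppose $K+1>(N+1)^d$. Start with the integer interval $I_0=(0,K]$. Given $I_l=(a_l,a_l']$, delete the indices tame for $a_l$, and let $I_{l+1}$ be a longest remaining interval. Then
$$|I_{l+1}|+1\ge\frac{|I_l|+1}{N+1},$$
so $I_d$ contains some index $k$.

For each $l<d$, the set $J_k$ contains an index tame for $a_l$. That index is at most $k$ and lies outside $I_{l+1}$, so it lies in $(a_l,a_{l+1}]$. The set $J_k$ also meets $(a_d,k]$. Thus $|J_k|\ge d+1$, a contradiction. Hence $K=O_d(\Lambda^d)$.

**Moving center.** Projection onto a convex set containing $x_k$ does not increase the distance to $x_k$. The sequence is therefore *self-contracted*:
$$
\|x_k-x_i\|\le\|x_k-x_a\|\qquad(a\le i\le k). \tag{9}
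$$
Every self-contracted sequence in $\mathbb R^d$ has length at most its diameter times a constant depending only on $d$. This is proved in [5], extending [17]. Combined with (9), it gives a constant $\Gamma=\Gamma_d\ge1$ such that
$$
\sum_{k=a+1}^b\|s_k\|\le\Gamma\|x_b-x_a\|\qquad(a<b). \tag{10}
$$
Put $\theta=1/(16d\Gamma)$ and $T=d(1+2/\theta)$. Below, tame means $T$-tame.

*Step 1: a forward step uses a tame cut.* Let $a<k$, and suppose
$$
v_i\ge v_a/2\ \ (a\le i<k),\qquad\langle s_k,x_k-x_a\rangle\ge\theta\|s_k\|\,\|x_k-x_a\|. \tag{11}
$$
Here $A_k(x)=\langle s_k,x_k-x\rangle$, so $A_k(x_a)>0$. By (9), (11) and the first part of (8),
$$
A_k(x_i)\ge-A_k(x_a)/\theta\ge-2d\mu_jv_i/\theta\qquad(a\le i<k).
$$
The second part of (8) now shows that $J_k$ contains an index tame for $a$.

*Step 2: refining an interval.* We claim that there is $N=O_d(\Lambda^2)$ with the following property. Every integer interval $W\subseteq[0,K-1]$ with $|W|\ge2N$ contains an index $a$ and an interval $W'$, with $a<\min W'$ and $|W'|\ge|W|/(2N)$, such that:

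- (i) $v_i\ge v_a/2$ for $a\le i\le\max W'$;
- (ii) no index in $W'$ is tame for $a$;
- (iii) for $k\in W'$, the unit vector along $x_k-x_a$ is within $\theta$ of the unit vector $e$ along $x_{\min W'}-x_a$.

Scan $W$, and start a new piece whenever $v_i$ falls below half its value at the start of the current piece. There are at most $1+\log_2\kappa$ pieces.

In a piece with first index $a$, delete $a$ and the $O_d(\Lambda)$ indices tame for $a$. The lengths $\sigma_k=\sum_{i=a+1}^k\|s_i\|$ increase within $[\varepsilon/G,\Gamma D]$. With $O_d(\Lambda)$ further subdivisions, $\sigma_k$ varies by a factor of at most $1+\theta/(2\Gamma)$ on each remaining interval. If $b$ is the first index of such an interval and $k$ lies in it, (10) gives
$$\|x_k-x_b\|\le\sigma_k-\sigma_b\le\tfrac\theta2\|x_b-x_a\|,$$
which implies (iii).

In total, at most $N=O_d(\Lambda^2)$ indices are deleted and at most $N$ intervals remain. The longest one proves the claim.

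*Step 3: too many refinements are impossible.* Let $L=\lfloor12d^2\Gamma\rfloor+1$, and suppose $K\ge(2N)^L$. Apply Step 2 repeatedly, starting from $W_0=[0,K-1]$. This gives $(a_l,W_l,e_l)$ for $l=1,\dots,L$. The open intervals $(a_l,\min W_l)$ are pairwise disjoint.

If $k\in W_l$ and $\langle s_k,e_l\rangle\ge2\theta\|s_k\|$, then (i) and (iii) give (11) with $a=a_l$. By Step 1 and (ii), $J_k$ meets $(a_l,\min W_l)$. For each $k$, this can happen for at most $d$ values of $l$. Therefore, with $t_+=\max\{t,0\}$,
$$
\sum_{l<l'}\langle s_k,e_l\rangle_+\le(d+2\theta L)\|s_k\|\qquad(k\in W_{l'-1}).
$$
The vector $e_{l'}$ is a normalized sum of consecutive steps with indices in $W_{l'-1}$. By (10),
$$\sum_{l<l'}\langle e_{l'},e_l\rangle_+\le\Gamma(d+2\theta L).$$

On the other hand, $t_+\ge(t+t^2)/2$ on $[-1,1]$. Moreover, any $L$ unit vectors in $\mathbb R^d$ satisfy
$$\sum_{l,l'}\langle e_l,e_{l'}\rangle\ge0,\qquad\sum_{l,l'}\langle e_l,e_{l'}\rangle^2\ge L^2/d,$$
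because their Gram matrix is positive semidefinite, with trace $L$ and rank at most $d$. Hence
$$
\frac{L^2}{2d}\le\sum_{l,l'}\langle e_l,e_{l'}\rangle_+\le L+2L\Gamma(d+2\theta L).
$$
By the choice of $\theta$, this gives $L\le4d(1+2d\Gamma)\le12d^2\Gamma$, a contradiction. Thus $K<(2N)^L$, and the theorem holds with $p_d=2L$. ∎

### C.3 Proof of Theorem 4.4

Call a moving chain with points $x_k=(\xi_k,p_k)\in\mathbb R\times\mathbb R^{n-1}$ a *$\delta$-loop* if, for all $j,k$:

- **(L1)** $\xi_0=0$, $p_0=p_K=0$ and $0\le\xi_k\le1$;
- **(L2)** $\|\nabla\ell_j\|\le1$, $\partial_\xi\ell_j\le-\delta$ and $\ell_j(x_{j-1})\ge\delta$;
- **(L3)** $\ell_j(1,p_k)\le0$.

For $n=1$, the points $\xi_k=k/B$ and the functions $\ell_k=3^{-k}(k/B-\xi)$ form a $3^{-B}/B$-loop of length $B$. From a $\delta$-loop of length $K$, we build a $108^{-B}\delta$-loop of length at least $BK$ in one more dimension.

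**A staircase inscribed in a parabola.** Replace $\xi$ by $w\in\mathbb R^2$. Let $e_t$ be the first coordinate vector for odd $t$ and the second for even $t$. For $1\le t\le B$ put
$$
c_1=0,\qquad c_{t+1}=c_t+2Bt\,e_t,\qquad\phi_t(w)=\big\langle e_t-\tfrac{t-1}te_{t-1},\,w-c_t\big\rangle .
$$
Parametrize the plane by $(b,r)$ through
$$w_1-w_2=B(1+b)/2,\qquad w_1+w_2=B(b^2-1)/4+r.$$
The corner $c_t$ has $r=0$ and $b=b_t:=(-1)^t(2t-1)$. Direct substitution gives
$$
2t\,\phi_t(w)=B(b-b_t)^2/4+r. \tag{12}
$$
Distinct $b_t$ differ by at least $4$, so $\phi_t(c_s)\ge2$ for $s\ne t$.

Now move $c_{B+1}$ back along the last edge to the point where $w_1=w_2$. That edge then has length $2B\lfloor B/2\rfloor$. The inequalities $\phi_t(c_{B+1})\ge2$ still hold, by affinity for $t<B$ and directly for $t=B$.

**The new chain.** For $t=1,\dots,B$, use the functions
$$
\ell_{t,j}(w,p)=\ell_j(\phi_t(w),p)\quad(j=1,\dots,K),\qquad\text{followed by}\qquad q_t(w)=\frac{9^{-t}\delta}{2B}\langle e_t,c_{t+1}-w\rangle .
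$$
Block $t$ visits the points $(c_t+\xi_ke_t,p_k)$ for $k=0,\dots,K$. The cut $q_t$ then leads to $(c_{t+1},0)$.

**Verification of (C1).** At the points of block $t$, we have $\phi_s\ge1$ for $s\ne t$. By (L2) and (L3), all $\ell_{s,j}$ with $s\ne t$ are nonpositive there. So are the $q_s$ with $s<t$, since the staircase is monotone. At these points we also have
$$
\tfrac12\,9^{-B}\delta\le q_t<\delta,\qquad q_s\le9^{-s}\delta\,t(s-t+1)^2<\tfrac12\,9^{-t}\delta t\le q_t\quad(s>t).
$$
Hence the unique largest function is $\ell_{t,k+1}$ if $k<K$, and $q_t$ if $k=K$.

**Verification of (C2).** The same sign relations show that every point, including the last, satisfies all cuts introduced so far. The step produced by $q_t$ is parallel to $e_t$, so it is the projection onto that cut alone.

Within block $t$, write $w=c_t+\xi e_t+\zeta e_{t-1}$, so that $\phi_t(w)=\xi-\frac{t-1}t\zeta$. For $t>1$, the cut $q_{t-1}\le0$ gives $\zeta\ge0$. Thus $\phi_t(w)\le\xi$ on the feasible set, for every $t$. By (L2), the cuts $\ell_{t,1},\dots,\ell_{t,k}$ then imply $(\xi,p)\in P_k$. The proposed point is the projection onto this larger set, which proves (C2).

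**The loop properties.** Take $(w_1+w_2)/\sqrt2$ as the new first coordinate. The remaining coordinates, $(w_1-w_2)/\sqrt2$ and $p$, vanish at both ends of the chain. All its points satisfy
$$0\le w_1+w_2\le2B^3,\qquad |w_1-w_2|\le2B^2,\qquad |b|\le2B+1.$$
Raise $w_1+w_2$ to at least $6B^3$, keeping the other coordinates fixed. Then $r\ge4B^3$, so every $\phi_t\ge1$ by (12). Also $w_1,w_2\ge2B^3$, so every $q_t\le0$.

Shrink the space by the factor $6B^3$ and divide all function values by $6\sqrt2B^3$. Then (L1) and (L3) hold, and all gradients have norm at most $1$. The slopes in the first coordinate are at most $-9^{-B}\delta/(4B)$. The values in (L2) are at least $9^{-B}\delta/(17B^3)\ge108^{-B}\delta$. This completes the induction.

**Conclusion.** With $n=d-1$, we obtain a $\delta$-loop of length at least $B^n$, where $\delta=108^{-nB}$. Since $\|x_k-x_K\|\le\|x_0-x_K\|\le1$, we have $\|x_k\|\le2$ and $-2\le\ell_j(0)\le1$.

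Prepend the point $(-3/\delta,0)$ and the function $-2\xi$. At the new point, the old functions lie in $[1,1+3/\delta]$ and the new one equals $6/\delta$. At the old points, the new function is nonpositive. So the result is again a moving chain.

Multiply all functions by $2/\delta$, and apply Proposition 2.2 with $G_0=4/\delta$ and $R=5/\delta$. The method stalls for $B^{d-1}$ iterations, and
$$\frac{GD}{f(x^0)-f^*}\le200\,\delta^{-2}\le C^{dB}.\qquad∎$$
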